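# Limits to the Detection of Non-Monotonic Dependence by Basis Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest singular value $d_N$ of an $N\times N$ matrix of basis correlations has been proposed as an approximation to maximal correlation. Its worst-case population value is studied under perfect dependence $g(U)=h(V)$ between uniform variables, where $g$ and $h$ are continuous with at most $a$ and $b$ strictly monotonic branches. For the Legendre and cosine bases, the matrix can vanish if and only if $N<\max(a,b)$, and an explicit lower bound for $d_N$ is given otherwise. The undetected copulas in the Legendre case are built from zeros of Jacobi polynomials. When $b=1$, $N\to\infty$ and $a/N\to\theta\in[0,1]$, the worst-case value of $d_N^2$ tends to $1-\theta$ for the cosine basis and to $1-\sin(\pi\theta/2)$ for the Legendre basis. In the same regime no correlation basis can guarantee more than $1-\theta/2$, while for small $\theta$ there are bases, depending on $N$, that guarantee $1-0.61\,\theta$.

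**Keywords:** copulas, cosine basis, Jacobi polynomials, Legendre polynomial basis, maximal correlation, uniform-distribution-preserving transformations

## 1 Introduction

If $U$ is uniform on $[0,1]$ and $V=|2U-1|$, then $V$ is a function of $U$ and yet Spearman's rho is zero. McNeil, Nešlehová and Smith (2025), henceforth MNS, handle such cases with the matrix of correlations $\rho^B_{jk}=\mathbb E\{B_j(U)B_k(V)\}$, $1\le j,k\le N$, where the $B_j$ come from an orthonormal basis such as the Legendre polynomials or the cosines. They use its largest singular value $d_N$ to approximate maximal correlation, and its singular vectors to build copula models. The example above is detected with $N=2$, but relationships with more turning points may need a larger matrix.

We ask two questions about this method. How large must $N$ be to recover a perfect dependence with a given number of turning points? And how much could be gained by changing the basis?

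Legendre correlations appear in the independence tests of Kallenberg and Ledwina (1999), and their singular value decomposition is used by Mukhopadhyay and Parzen (2020). The closest earlier results on our questions are qualitative. MNS show that every generalized Spearman correlation has a convergent expansion in basis correlations, and Kossumov, Nešlehová and Omelka (2026) prove that the infinite array of basis correlations determines the copula. In the other direction, perfect dependence can approximate independence (Kimeldorf and Sampson, 1978), and no test of independence is uniformly consistent (Zhang, 2019). None of these results ties the order $N$ to the number of turning points, and we know of no earlier worst-case comparison of bases for this problem.

Our test cases are the copulas that attain the sharp correlation bounds of MNS for continuous functions with at most $a$ and $b$ monotonic branches. All have maximal correlation one. For the Legendre and cosine bases we show that the threshold for detecting all of them is exactly $N=\max(a,b)$. Above the threshold the bases differ. If $V$ is a continuous function of $U$ with at most $m$ branches, $N\to\infty$ and $m/N\to\theta\le1$, the limiting worst-case loss $1-d_N^2$ is as follows.

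| Basis | Worst-case loss |
|---|---|
| Legendre | exactly $\sin(\pi\theta/2)$ |
| Cosine | exactly $\theta$ |
| A basis constructed for each $N$, if $\theta$ is small | at most $0.61\,\theta$ |
| Any correlation basis | at least $\theta/2$ |

Thus the cosine basis improves on the Legendre basis and can itself be improved, but its loss cannot be reduced by more than a factor of two.

Section 2 sets up the problem. Section 3 constructs the undetected copulas and establishes the threshold. The entries of the table are derived in Section 4, and Section 5 discusses consequences and remaining gaps. Proofs are in the Supplementary Material.

## 2 Basis correlations under perfect dependence

### 2.1 Definitions and basic properties

We follow the terminology of MNS. A *correlation basis* is a complete orthonormal system $\{B_j,\ j\in\mathbb N_0\}$ in $\mathcal L^2([0,1])$ with $B_0\equiv1$. The Legendre basis consists of the normalized shifted Legendre polynomials $\Lambda_j$. The cosine basis has $\Omega_j(u)=(-1)^j\sqrt2\cos(j\pi u)$ for $j\ge1$. A function is *standardized* if it has integral zero and norm one. A map $T:[0,1]\to[0,1]$ is *uniform distribution preserving* (udp) if $T(U)$ is uniform whenever $U$ is.

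Write $E_N=\operatorname{span}\{B_0,\dots,B_N\}$ and let $\Pi_N$ be the orthogonal projection onto $E_N$. For $(U,V)$ with copula $C$, the largest singular value of $(\rho^B_{jk})_{1\le j\le M,\,1\le k\le N}$ is

$$d_{M,N}(C)=\max\bigl\{\mathbb E\{p(U)q(V)\}:\ p\in E_M,\ q\in E_N\text{ standardized}\bigr\}.\tag{1}$$

We abbreviate $d_{N,N}$ to $d_N$.

**Definition 1.** A function has at most $m$ *branches* if $[0,1]$ splits into at most $m$ intervals on each of which it is strictly monotonic. Let $\mathcal T_m$ be the set of continuous udp transformations with at most $m$ branches. Let $\mathcal C_{a,b}$ be the set of copulas under which $T_1(U)=T_2(V)$ almost surely for some $T_1\in\mathcal T_a$ and $T_2\in\mathcal T_b$. The *guaranteed correlation* of a basis is

$$\sigma^B_N(a,b)=\inf\{d_N(C):C\in\mathcal C_{a,b}\}.$$

If $g(U)=h(V)$ for continuous $g$ and $h$ with at most $a$ and $b$ branches, then applying the common distribution function to both sides shows that $C\in\mathcal C_{a,b}$. The class $\mathcal C_{m,1}$ describes the case where $V$ is a function of $U$.

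### 2.2 Stochastic inversion

Let $T_1,T_2$ be udp, let $(W_1,W_2)$ follow a base copula, and let $U_0$ be uniform. Given $(W_1,W_2)=(w_1,w_2)$, draw $U$ and $V$ independently from the conditional laws of $U_0$ given $T_1(U_0)=w_1$ and given $T_2(U_0)=w_2$. This is the independent stochastic inversion of MNS; see also McNeil and Nešlehová (2026). If $W_1=W_2$, $T_1\in\mathcal T_a$ and $T_2\in\mathcal T_b$, the resulting copula lies in $\mathcal C_{a,b}$.

**Definition 2.** The *visibility* of a udp transformation $T$ is

$$\gamma_N(T)=\sup\{\|\Pi_N(\varphi\circ T)\|:\ \varphi\text{ standardized}\}\in[0,1].$$

We call $T$ *invisible to order $N$* if $\gamma_N(T)=0$.

**Proposition 1.** *For any correlation basis and any base copula, independent stochastic inversion gives a copula with $d_{M,N}(C)\le\gamma_M(T_1)\gamma_N(T_2)$.*

For bounded basis functions, invisibility to order $N$ is equivalent to

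$$\int_0^1p\,(\varphi\circ T)=\int_0^1p\int_0^1\varphi\qquad\text{for all }p\in E_N\text{ and all integrable }\varphi.\tag{2}$$

## 3 The detection threshold

### 3.1 Invisible udp transformations

For each of the two bases we exhibit $T_n^*\in\mathcal T_n$ that is invisible to order $n-1$.

**Example 1 (Cosine basis).** Take the zigzag $T_n^*(u)=1-\pi^{-1}\arccos\{(-1)^n\cos(n\pi u)\}$ of MNS. It is invisible to order $n-1$ because $\Omega_k\circ T_n^*=\pm\Omega_{kn}$. This is the familiar decorrelation property of Chebyshev maps; see Yan and Beck (2020).

For the Legendre basis we use the Jacobi polynomials $P_k^{(\mu,\nu)}$, which are orthogonal for the weight $(1-x)^\mu(1+x)^\nu$ on $[-1,1]$.

**Theorem 1.** *For $n\in\mathbb N$ put $k=\lceil n/2\rceil$, $l=\lfloor n/2\rfloor$ and $r=k-l$. For $0<w<1$ let*

$$Q_w=P_k^{(-w,\,w-r)},\qquad R_w=P_l^{(w,\,r-w)}.$$

*There is $T_n^*\in\mathcal T_n$ such that $T_n^*(u)=w$ if and only if $Q_w(2u-1)R_w(2u-1)=0$. Each of its $n$ branches maps onto $[0,1]$, and it is invisible to order $n-1$ in the Legendre basis.*

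Each single level of this construction is classical. The set $\{T_n^*<w\}$ solves Markov's $L$-problem of moments for a constant density (Krein and Nudelman, 1977), the polynomials are those of the Padé approximants to $\{(x+1)/(x-1)\}^w$, and the case $w=1/2$ goes back to Korkin and Zolotarev. What matters here is that the levels are nested and so form a udp transformation.

**Example 2 (Legendre polynomial basis).** We have $T_1^*(u)=u$ and $T_2^*(u)=|2u-1|$. With $x=2u-1$,

$$2T_3^*(u)-1=\begin{cases}-3x,&|x|\le1/3,\\ 2x-\operatorname{sign}(x)\sqrt{3-2x^2},&|x|>1/3.\end{cases}$$

For the N-shaped relationship $V=T_3^*(U)$, Spearman's rho and the angularity and cruciformity measures of MNS are all zero.

### 3.2 A lower bound from the threshold onwards

For $0\le\theta\le1$ define the loss functions

$$\ell^\Omega(\theta)=\theta,\qquad\ell^\Lambda(\theta)=\sin(\pi\theta/2),$$

and set both equal to one for $\theta>1$. We write $\ell$ for the function belonging to the basis in use.

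**Theorem 2.** *For the Legendre and cosine bases and all $a,b\in\mathbb N$, the following holds.*

*(i) There is a copula in $\mathcal C_{a,b}$ with $\rho^B_{jk}=0$ whenever $j<a$ or $k<b$.*

*(ii) If $C\in\mathcal C_{a,b}$, $M\ge a$ and $N\ge b$, then*

$$d_{M,N}(C)\ge\frac1{28}\Bigl\{1-\ell\Bigl(\frac a{M+1}\Bigr)\Bigr\}^3\Bigl\{1-\ell\Bigl(\frac b{N+1}\Bigr)\Bigr\}^3>0.$$

*In particular, $\sigma_N^B(a,b)=0$ if and only if $N<\max(a,b)$.*

The $8\times8$ Legendre matrix used in the illustrations of MNS therefore never vanishes under perfect dependence with at most seven turning points on each side. It does vanish for $V=T_9^*(U)$, which has eight. Part (ii) also shows that the transition is abrupt: if $N\ge(1+\varepsilon)\max(a,b)$, then $d_N$ exceeds a positive constant depending only on $\varepsilon$.

## 4 Bounds for guaranteed correlation

### 4.1 The Legendre and cosine bases

**Theorem 3.** *Consider the Legendre or cosine basis. Let $N\to\infty$ with $a/N\to\theta_1$ and $b/N\to\theta_2$ in $[0,\infty)$, and put $x=\ell(\theta_1)$ and $y=\ell(\theta_2)$. Then*

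$$\sqrt{(1-x)(1-y)}-\sqrt{xy}\le\liminf\sigma^B_N(a,b)\le\limsup\sigma^B_N(a,b)\le\sqrt{(1-x)(1-y)}.$$

*In particular, if $m/N\to\theta\in[0,1]$, then*

$$\sigma_N^\Omega(m,1)^2\to1-\theta,\qquad\sigma_N^\Lambda(m,1)^2\to1-\sin(\pi\theta/2).$$

The nearly extremal transformations spend almost all their branches imitating an invisible transformation on a central interval of length about $\ell(\theta)$. Polynomials have their lowest resolution at the centre of $[0,1]$, so a longer interval can be hidden from them. The lower bound uses the kernel from Chernykh's (1967) sharp Jackson inequality.

### 4.2 Arbitrary correlation bases

The next result needs no regularity of the basis functions. Let $\phi(\theta)=1-\theta/2$ for $\theta\le1$ and $\phi(\theta)=1/(2\theta)$ for $\theta\ge1$.

**Theorem 4.** *Let $N\to\infty$ with $a/N\to\theta_1$ and $b/N\to\theta_2$ in $[0,\infty)$. For any correlation bases, which may change with $N$,*

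$$\limsup\sigma_N^B(a,b)^2\le\phi(\theta_1)\phi(\theta_2).$$

One might expect the cosine basis to be optimal and the factor $1/2$ to be an artefact of the proof. The cosine basis can in fact be beaten. Define

$$c_0=\int_0^1\frac{\cos^2(\pi t/2)}{1-t^2}\,dt=\frac14\int_0^{2\pi}\frac{1-\cos t}{t}\,dt=0.6094\ldots$$

**Theorem 5.** *For every $c>c_0$ there is $\theta_0>0$ such that, for each sufficiently large $N$, some correlation basis depending on $c$ and $N$ satisfies*

$$\sigma_N^B(m,1)^2\ge1-c\,m/N\qquad\text{for all }1\le m\le\theta_0N.$$

Both proofs borrow from the theory of widths. Theorem 4 starts from an averaging argument of the kind used by Ismagilov (1968), with the added difficulty that one transformation must defeat all functions $\varphi$ at once. Theorem 5 uses random subspaces, as in Kashin (1977), and a union bound as in Baraniuk et al. (2008). It replaces the sharp frequency cut-off of the cosine basis by a gradual one.

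## 5 An outlook on the choice of order and basis

Fix $0<\varepsilon<1$ and suppose that we require $d_N^2\ge1-\varepsilon$ throughout $\mathcal C_{m,1}$. Since $d_N$ is non-decreasing in $N$, Theorem 3 shows that, as $m\to\infty$, the smallest sufficient order is asymptotic to

$$\frac m\varepsilon\quad\text{(cosine)},\qquad\frac{\pi m}{2\arcsin\varepsilon}\quad\text{(Legendre)}.$$

For $\varepsilon=1/2$ these orders are $2m$ and $3m$. For $\varepsilon\le1/2$ every basis needs at least $\{1-o(1)\}m/(2\varepsilon)$ functions. For small $\varepsilon$ and large $m$, a suitable basis needs at most $\lceil0.61\,m/\varepsilon\rceil$.

We have not determined the optimal constant between $1/2$ and $c_0$, nor the limit in Theorem 3 when both $\theta_1$ and $\theta_2$ lie in $(0,1)$. The basis of Theorem 5 is not explicit. All results concern population matrices, so in applications sampling error comes on top of the losses found here.

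# Appendix: Supplementary Material

## S1 Technical foundations

A *sign function* is a step function on $[0,1]$ with values $\pm1$. Values at jumps are ignored. If $T\in\mathcal T_m$ and $w\in[0,1]$, then $\operatorname{sign}(T-w)$ has at most $m$ jumps.

To treat the two bases together, put $u=s$ for the cosine basis and $u=(1-\cos\pi s)/2$ for the Legendre basis. Then $du=\omega(s)\,ds$, where $\omega\equiv1$ or $\omega(s)=(\pi/2)\sin\pi s$. In both cases $E_N$ consists of the cosine polynomials in $\pi s$ of degree at most $N$. Functions of $s\in[0,1]$ are extended to be even and 2-periodic.

For $\theta\in[0,1]$ and $t_\theta=\omega\{(1-\theta)/2\}$ we have

$$\ell(\theta)=\int_{|s-1/2|\le\theta/2}\omega\,ds=t_\theta\,\theta+\int_0^1(\omega-t_\theta)_+\,ds.\tag{S1}$$

Since $\omega\le t_\theta+(\omega-t_\theta)_+$, it follows that

$$0\le\psi\le1,\quad\int_0^1\psi\,ds\le\theta\quad\Longrightarrow\quad\int_0^1\psi\,du\le\ell(\theta).\tag{S2}$$

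### S1.1 Mean-square approximation of sign functions

Let

$$\lambda(t)=\frac12\int_0^\pi\cos(tz)\sin z\,dz=\frac{\cos^2(\pi t/2)}{1-t^2}.$$

This function is continuous, with $\lambda(0)=1$, $\lambda(t)<1$ for $t\neq0$, and $\lambda(t)\le0$ for $|t|\ge1$. Write $\lambda_+$ for its positive part. The first lemma is Chernykh's argument applied to sign functions.

**Lemma S1.** *If the sign function $f=\sum_{j\ge0}f_j\Omega_j$ has at most $m$ jumps, then for all $n\in\mathbb N$*

$$\sum_{j\ge0}\{1-\lambda_+(j/n)\}f_j^2\le m/n.$$

*Proof.* The extension of $f$ has at most $2m$ jumps per period. Hence, for $z\ge0$,

$$\sum_jf_j^2\cos(j\pi z)=\frac12\int_{-1}^1f(s)f(s+z)\,ds\ge1-2mz.$$

Integrate against the probability density $(\pi n/2)\sin(\pi nz)$ on $[0,1/n]$, whose mean is $1/(2n)$. This gives $\sum_j\lambda(j/n)f_j^2\ge1-m/n$. Now use $\lambda\le\lambda_+$ and $\sum_jf_j^2=1$. ∎

**Lemma S2.** *For the Legendre and cosine bases, if $N\to\infty$ and $m/N\to\theta$, then $\|f-\Pi_Nf\|^2\le\ell(\theta)+o(1)$ uniformly over sign functions with at most $m$ jumps.*

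*Proof.* We may assume $\theta<1$. Work in the variable $s$, and let $\|\cdot\|_s$ be the $\mathcal L^2$ norm for normalized Lebesgue measure on a period. Put $n=N+1$ and let $K_n$ be the operator that multiplies $e^{\mathrm i\pi js}$ by $\lambda_+(j/n)$. Then $K_nf\in E_N$ and $\|I-K_n\|\le1$. By Lemma S1, the error $\Delta=f-K_nf$ satisfies $\|\Delta\|_s^2\le m/n$.

For a continuous periodic function $\chi$, viewed as a multiplication operator, $\|\chi K_n-K_n\chi\|\to0$. Indeed, for $\chi(s)=e^{\mathrm i\pi ks}$ this norm equals $\sup_j|\lambda_+\{(j+k)/n\}-\lambda_+(j/n)|$, which tends to zero by uniform continuity. The general case follows by uniform approximation.

Take $\chi=(\omega-t_\theta)_+^{1/2}$. Because $|f|=1$,

$$\|\chi\Delta\|_s\le\|(I-K_n)(\chi f)\|_s+o(1)\le\|\chi\|_s+o(1).$$

By (S1), therefore,

$$\|f-\Pi_Nf\|^2\le\int_0^1\Delta^2\omega\,ds\le t_\theta\|\Delta\|_s^2+\|\chi\Delta\|_s^2\le\ell(\theta)+o(1).\qquad∎$$

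### S1.2 Approximation with the correct sign

Close to the threshold, mean-square approximation is too weak. We need a polynomial that has the sign of $f$ everywhere and is not too small.

**Lemma S3.** *Consider the Legendre or cosine basis, and let $f$ be a sign function with at most $m\le N$ jumps. There are $p,\kappa\in E_N$ such that*

*(a) $0\le fp\le\kappa\le1$ almost everywhere;*

*(b) $\int_0^1\kappa\,du\ge1-\ell\{m/(N+1)\}$;*

*(c) $\int_0^1(\delta\kappa-fp)_+\,du\le\delta^2$ for all $0<\delta\le1/2$.*

*Proof.* If $f$ is constant, take $p=f$ and $\kappa=1$. Otherwise view $f$ as a function of $z=e^{\mathrm i\pi s}$ on the unit circle. The set $\{f=-1\}$ consists of $k\le m$ arcs, running anticlockwise from $e^{\mathrm i\alpha_j}$ to $e^{\mathrm i\beta_j}$. As in the classical treatment of the $L$-problem, set

$$R(z)=\prod_{j=1}^ke^{-\mathrm i(\beta_j-\alpha_j)/2}\,\frac{e^{\mathrm i\beta_j}-z}{e^{\mathrm i\alpha_j}-z},\qquad\Theta=\frac{1+\mathrm iR}{R+\mathrm i}.$$

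In the open disc, $\arg R(z)$ is $\pi$ times the harmonic measure of $\{f=-1\}$ at $z$. Thus $R$ maps the disc into the upper half-plane, and on the circle it is real with the sign of $f$. It follows that $\Theta$ is a Blaschke product of degree at most $k$ and that $\operatorname{Re}\Theta=2R/(1+R^2)$ has the sign of $f$ on the circle. Since $|R(0)|=1$, the number $\vartheta=\Theta(0)$ is real.

By the mean value property, $\Theta$ maps the uniform law on the circle to the law with Poisson density $(1-\vartheta^2)/(1-2\vartheta\operatorname{Re}z+\vartheta^2)$. This density is at most $4/3$ where $|\operatorname{Re}z|\le1/2$. For $t\le1/2$, the set $\{|\operatorname{Re}\Theta|\le t\}$ therefore has normalized measure at most $(4/3)(2/\pi)\arcsin t\le t$. Integrating over $t\in[0,\delta]$ gives

$$\frac12\int_{-1}^1(\delta-|\operatorname{Re}\Theta|)_+\,ds\le\delta^2/2.\tag{S3}$$

Write $\Theta=A_1/A_0$ with polynomials of degree at most $k$. Let $S_1,\dots,S_{N+1-k}$ be a basis of $\{A_0S:\deg S\le N-k\}$ that is orthonormal for the uniform law on the circle. On the circle, define

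$$\kappa=\frac1{N+1}\sum_j|S_j|^2,\qquad p=\kappa\operatorname{Re}\Theta=\frac1{N+1}\operatorname{Re}\sum_j(\Theta S_j)\overline{S_j}.$$

Both $S_j$ and $\Theta S_j$ are polynomials of degree at most $N$, so $p$ and $\kappa$ are real trigonometric polynomials of degree at most $N$.

For any orthonormal basis of all polynomials of degree at most $N$, the squared moduli sum to $N+1$ on the circle. Hence $\kappa\le1$, and (a) holds. The mean of $1-\kappa$ over the circle is $k/(N+1)$. By (S3), the mean of $(\delta\kappa-fp)_+=\kappa(\delta-|\operatorname{Re}\Theta|)_+$ is at most $\delta^2/2$.

Since $f$ is even, convexity shows that these properties persist when $p$ and $\kappa$ are replaced by their even parts, which lie in $E_N$. Then (b) follows from (S2), and (c) follows from $\omega\le2$. ∎

## S2 Proofs

### S2.1 Proof from Section 2

*Proof of Proposition 1.* For standardized $p\in E_M$, let $\bar p(w)=\mathbb E\{p(U_0)\mid T_1(U_0)=w\}$. This function has mean zero, so

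$$\|\bar p\|=\sup_{\varphi\text{ standardized}}\int_0^1p\,(\varphi\circ T_1)\le\gamma_M(T_1).$$

Define $\bar q$ in the same way. Conditional independence gives $\mathbb E\{p(U)q(V)\}=\mathbb E\{\bar p(W_1)\bar q(W_2)\}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### S2.2 Proofs from Section 3

We use three facts about $P_k^{(\mu,\nu)}$ for $\mu,\nu>-1$ (Szegő, 1975, Theorems 3.3.1, 4.2.1, 6.21.1 and 12.7.2).

(J1) It solves $(1-x^2)y''+\{\nu-\mu-(\mu+\nu+2)x\}y'+k(k+\mu+\nu+1)y=0$.

(J2) It has $k$ simple zeros in $(-1,1)$. Each is continuous in the parameters, strictly decreasing in $\mu$ and strictly increasing in $\nu$.

(J3) For fixed parameters, the arccosines of the zeros become equidistributed on $[0,\pi]$ as $k\to\infty$.

*Proof of Theorem 1.* The substitution $y=(x-1)^{-\mu}(x+1)^{-\nu}\tilde y$ turns the equation in (J1) into the same equation with $(\mu,\nu,k)$ replaced by $(-\mu,-\nu,k+\mu+\nu)$. Take $(\mu,\nu)=(-w,w-r)$. Then $Q_w$ and $(x-1)^w(x+1)^{r-w}R_w$ solve the same equation on $x>1$. By Abel's formula their Wronskian is a constant multiple of $(x-1)^{w-1}(x+1)^{r-w-1}$. Dividing by the product of the two solutions gives the identity of rational functions

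$$\frac{R_w'}{R_w}-\frac{Q_w'}{Q_w}+\frac w{x-1}+\frac{r-w}{x+1}=\frac{c_w}{(x^2-1)Q_wR_w}.\tag{S4}$$

The left side has a pole at $1$, so $c_w\ne0$. All its poles are simple, so $Q_w$ and $R_w$ have no common zero.

The residues of the right side alternate in sign along the real line. On the left they equal $w$ at $x=1$, $-1$ at zeros of $Q_w$, and $+1$ at zeros of $R_w$. Hence the zeros $x_1(w)<\dots<x_n(w)$ of $Q_wR_w$ belong alternately to the two factors, and $x_n(w)$ is a zero of $Q_w$.

These points cut $(-1,1)$ into $n+1$ intervals. Let $A_w$ be the union of those whose right endpoint is a zero of $Q_w$. Their left endpoints are the zeros of $R_w$, together with $-1$ if $r=1$.

Multiply (S4) by a polynomial $F$ of degree at most $n$. The product is $O(x^{-2})$ at infinity, so its residues sum to zero:

$$\sum_{Q_w(x)=0}F(x)-\sum_{R_w(x)=0}F(x)-rF(-1)=w\{F(1)-F(-1)\}.$$

With $p=F'$, this says that

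$$\int_{A_w}p=w\int_{-1}^1p\qquad\text{whenever }\deg p\le n-1.\tag{S5}$$

By (J2), the zeros of $Q_w$ increase strictly with $w$ and those of $R_w$ decrease strictly. By (S5), $A_w$ has length $2w$. So each interval of $A_w$ shrinks to a point as $w\downarrow0$, and each remaining interval does so as $w\uparrow1$.

The functions $x_i$ therefore extend to continuous, strictly monotonic functions on $[0,1]$ whose ranges are adjacent intervals covering $[-1,1]$. Neighbours reach their common endpoint at the same value of $w$. Setting $T_n^*(\{1+x_i(w)\}/2)=w$ defines a continuous function with $n$ branches, each onto $[0,1]$.

Up to finitely many points, $T_n^*(u)<w$ if and only if $2u-1\in A_w$. Thus (S5) with $p=1$ shows that $T_n^*$ is udp. For general $p\in E_{n-1}$ it gives (2) for indicators of intervals $[0,w)$, and hence for all integrable $\varphi$. ∎

*Proof of Theorem 2.* For (i), apply independent stochastic inversion with $W_1=W_2$, $T_1=T_a^*$ and $T_2=T_b^*$, and use Proposition 1.

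For (ii), let $T_1(U)=T_2(V)$ almost surely. We first find a level at which the polynomial $p$ of Lemma S3 can be taken to have mean zero.

For $w\in[0,1]$, let $\mathcal K_w$ be the set of pairs $(p,\kappa)\in E_M^2$ satisfying (a)–(c) for $f=\operatorname{sign}(T_1-w)$, with $(a,M)$ in place of $(m,N)$. Each $\mathcal K_w$ is non-empty and convex. The set $\{(w,p,\kappa):(p,\kappa)\in\mathcal K_w\}$ is compact, because $p$ and $\kappa$ are bounded by one and $\operatorname{sign}(T_1-w')\to\operatorname{sign}(T_1-w)$ almost everywhere as $w'\to w$.

Consider the set of $w$ for which $\mathcal K_w$ contains a pair with $\int p\ge0$, and the corresponding set for $\int p\le0$. They are closed, they cover $[0,1]$, and they contain $0$ and $1$ respectively. So they share a point $w$, and by convexity some $(p,\kappa)\in\mathcal K_w$ has $\int p=0$.

Let $(q,\tilde\kappa)\in E_N^2$ be given by Lemma S3 for $\operatorname{sign}(T_2-w)$ and $m=b$. Then $p(U)q(V)\ge0$ almost surely. Write $d=d_{M,N}(C)$ and

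$$v=[1-\ell\{a/(M+1)\}]\,[1-\ell\{b/(N+1)\}].$$

The standard deviations of $p(U)$ and $q(V)$ are at most one, and those of $\kappa(U)$ and $\tilde\kappa(V)$ are at most $1/2$. By (1) and (b),

$$\mathbb E|p(U)q(V)|=\operatorname{cov}\{p(U),q(V)\}\le d,\qquad\mathbb E\{\kappa(U)\tilde\kappa(V)\}\ge v-d/4.$$

Put $e_1=(\delta\kappa-|p|)_+$ and $e_2=(\delta\tilde\kappa-|q|)_+$. Then $|p|\ge\delta\kappa-e_1\ge0$, and likewise for $q$. Hence

$$|p(U)q(V)|\ge\delta^2\kappa(U)\tilde\kappa(V)-\delta e_1(U)-\delta e_2(V).$$

Taking expectations and using (c) gives $d\ge\delta^2(v-d/4)-2\delta^3$. The choice $\delta=v/3$ yields $d(1+v^2/36)\ge v^3/27$, so $d\ge v^3/28$. ∎

### S2.3 Proofs from Section 4

*Proof of Theorem 3, lower bound.* Let $T_1(U)=T_2(V)$ almost surely and put $f_i=\operatorname{sign}(T_i-1/2)$. Then $Z=f_1(U)=f_2(V)$ has mean zero and variance one. Let $p_i=\Pi_Nf_i$ and $x_i=\|f_i-p_i\|^2$, so that $p_i$ has mean zero and $\|p_i\|^2=1-x_i$.

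The variables $p_1(U)-(1-x_1)Z$ and $p_2(V)-(1-x_2)Z$ are orthogonal to $Z$ and have variances $x_i(1-x_i)$. Therefore

$$\mathbb E\{p_1(U)p_2(V)\}\ge(1-x_1)(1-x_2)-\sqrt{x_1(1-x_1)x_2(1-x_2)}.$$

Normalizing gives, for any correlation basis,

$$d_N(C)\ge\sqrt{(1-x_1)(1-x_2)}-\sqrt{x_1x_2}.\tag{S6}$$

This holds trivially if some $x_i=1$. The right side decreases in each $x_i$, so Lemma S2 gives the lower bound. ∎

*Proof of Theorem 3, upper bound.* By Proposition 1 it suffices, when $m/N\to\theta>0$, to show that

$$\limsup\ \inf_{T\in\mathcal T_m}\gamma_N(T)^2\le1-\ell(\theta).$$

Fix $0<\theta'<\min(\theta,1)$ and $\varepsilon>0$. Let $H_0$ be the interval of values of $u$ with $|s-1/2|\le\theta'/2$. Its length is $\ell(\theta')$. By the Weierstrass theorem there are $L$ and $\chi,\psi_1,\psi_2\in E_L$ such that

$$(1_H-\chi)^2\le\psi_1,\qquad1_{H^c}\le\psi_2,\qquad\int_0^1\psi_1\le\varepsilon^2,\qquad\int_0^1\psi_2\le1-\ell(\theta')+\varepsilon$$

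for every interval $H$ whose endpoints are close enough to those of $H_0$.

Put $n=N+L+1$ and $T^*=T_n^*$. The number of zeros of $T^*$ in a fixed $s$-interval of length $t$ is $\{t/2+o(1)\}n$. This is clear for the cosine basis. For the Legendre basis it follows from (J3), since the interior zeros of $T^*$ correspond to those of $P_l^{(0,r)}$.

Let $H$ have as its endpoints the zeros of $T^*$ nearest to the endpoints of $H_0$. These converge to the endpoints of $H_0$, and $T^*$ has $\{\theta'+o(1)\}N$ branches in $H$.

Define $T=T^*$ on $H$. On the interval to the left of $H$, let $T$ be the decreasing rearrangement of $T^*$ on that interval. On the interval to the right, use the increasing rearrangement. For large $N$ each of these intervals contains a full branch of $T^*$, so the rearrangements are continuous, strictly monotonic and zero at the endpoints of $H$. The pairs $(T,1_H)$ and $(T^*,1_H)$ have the same distribution. Hence $T\in\mathcal T_m$ for large $N$.

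Let $p\in E_N$ have norm one and let $\varphi$ be standardized. Since $p\chi\in E_{n-1}$, identity (2) gives $\int p\chi\,(\varphi\circ T^*)=0$. By the Cauchy–Schwarz inequality and (2) again,

$$\Bigl|\int_Hp\,(\varphi\circ T)\Bigr|^2=\Bigl|\int_0^1p\,(1_H-\chi)(\varphi\circ T^*)\Bigr|^2\le\int_0^1\psi_1\,(\varphi^2\circ T^*)\le\varepsilon^2.$$

Similarly,

$$\Bigl|\int_{H^c}p\,(\varphi\circ T)\Bigr|^2\le\int_{H^c}\varphi^2\circ T^*\le\int_0^1\psi_2\,(\varphi^2\circ T^*)\le1-\ell(\theta')+\varepsilon.$$

Thus $\gamma_N(T)\le\varepsilon+\{1-\ell(\theta')+\varepsilon\}^{1/2}$. Let $\varepsilon\downarrow0$ and $\theta'\uparrow\min(\theta,1)$. ∎

*Proof of Theorem 4.* By Proposition 1 it suffices to show that $\limsup\inf_{T\in\mathcal T_m}\gamma_N(T)^2\le\phi(\theta)$ when $m/N\to\theta>0$. Fix $0<\theta'<\theta$ and put

$$\eta=\min(\theta',1),\qquad K=\lceil N^{3/4}\rceil,\qquad L=\lfloor\theta'N/(\eta K)\rfloor,\qquad\tau=(1-1/N)/K.$$

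*Step 1: a random transformation.* Divide $[0,1]$ into intervals $I_1,\dots,I_K$ of length $\tau$, separated by $K-1$ equal gaps of total length $1/N$. Let $t_i$ map $I_i$ affinely onto $[0,1]$.

Take mutually independent variables $L_i$ and $\xi_i$, $i=1,\dots,K$. Each $\xi_i$ is uniform on $[0,1]$. With probability $1-\eta$ set $L_i=1$, and otherwise draw $L_i$ uniformly from $\{1,\dots,L\}$. With $\zeta(y)=2\operatorname{dist}(y,\mathbb Z)$, define $T=\zeta(L_it_i+\xi_i)$ on $I_i$.

On each gap, join the two neighbouring values by going down to $0$, up to $1$ and down again. At each level, take the absolute slope to be the number of passes through that level divided by the length of the gap.

Then $T$ is continuous and maps the uniform law on every interval and every gap to the uniform law on $[0,1]$. It has at most $\sum_i(2L_i+4)$ branches. This sum has mean at most $\theta'N+7K$ and variance at most $4KL^2=o(N^2)$. Hence $T\in\mathcal T_m$ with probability tending to one.

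*Step 2: the expected visibility.* Let $\Pi$ be the orthogonal projection onto the complex span of $B_1,\dots,B_N$. Let $\mathcal H$ be the space of complex 1-periodic square integrable functions with mean zero. For $\psi\in\mathcal H$ define

$$J_i\psi=1_{I_i}\,\psi(L_it_i+\xi_i),\qquad X_i=\Pi J_i,\qquad X=\sum_iX_i.$$

The operator $\tau^{-1/2}J_i$ is an isometry into $\mathcal L^2(I_i)$, and the $X_i$ are independent with mean zero. If $\varphi$ is standardized, then $\varphi\circ\zeta$ is a unit vector of $\mathcal H$, and the restriction of $\varphi\circ T$ to the gaps has norm $N^{-1/2}$. Therefore

$$\gamma_N(T)\le\|X\|+N^{-1/2}.\tag{S7}$$

The functions $e_{i,k}=\tau^{-1/2}1_{I_i}e^{2\pi\mathrm ikt_i}$ are orthonormal. Let $v_{i,k}=\|\Pi e_{i,k}\|^2\le1$. Bessel's inequality gives $\sum_{i,k}v_{i,k}\le N$. Since the basis is real, $v_{i,k}=v_{i,-k}$, so the sum over $i$ and over all $k$ of one sign is at most $N/2$.

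Averaging over the phases shows that $\mathbb EX^*X=\sum_i\mathbb EX_i^*X_i$ is diagonal in the Fourier basis of $\mathcal H$. Its entry at frequency $j\ne0$ is

$$\tau\sum_i\Bigl\{(1-\eta)v_{i,j}+\frac\eta L\sum_{k=1}^Lv_{i,jk}\Bigr\}\le1-\eta+\frac{\eta N}{2KL}.\tag{S8}$$

The right side tends to $1-\eta+\eta^2/(2\theta')=\phi(\theta')$.

*Step 3: concentration.* Put $S_i=\mathbb EX_iX_i^*$ and $S=\sum_iS_i$. Since $J_iJ_i^*\le\tau1_{I_i}$, we have $0\le S\le\tau\Pi$. In the Hilbert–Schmidt norm it follows that

$$\sum_i\mathbb E\|X_i^*X_i\|_{\rm HS}^2\le\tau\operatorname{tr}S\le\tau^2N,\qquad\sum_{i\ne j}\mathbb E\|X_i^*X_j\|_{\rm HS}^2=\sum_{i\ne j}\operatorname{tr}(S_iS_j)\le\operatorname{tr}S^2\le\tau^2N.$$

Now write

$$X^*X-\mathbb EX^*X=\sum_i(X_i^*X_i-\mathbb EX_i^*X_i)+\sum_{i<j}X_i^*X_j+\sum_{i>j}X_i^*X_j.$$

By independence and centring, the terms within each of the three sums are uncorrelated for the Hilbert–Schmidt inner product. Hence

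$$\mathbb E\|X^*X-\mathbb EX^*X\|_{\rm HS}^2\le9\tau^2N\le9N^{-1/2}.$$

Together with (S7) and (S8), this shows that $\gamma_N(T)^2\le\phi(\theta')+o(1)$ with probability tending to one, uniformly in the basis. By Step 1, some such $T$ lies in $\mathcal T_m$. Let $\theta'\uparrow\theta$. ∎

*Proof of Theorem 5.* We use Lemma 2.2 of Dasgupta and Gupta (2003). If a fixed unit vector in $\mathbb R^r$ is projected onto a uniformly random subspace of dimension $k<r$, then its squared length exceeds $(1+\varepsilon)k/r$ with probability at most $\exp[-k\{\varepsilon-\log(1+\varepsilon)\}/2]$.

Choose $\varepsilon>0$ and an integer $D$ such that

$$\sqrt{(1+\varepsilon)(c_0+3\varepsilon)}+2/\sqrt D\le\sqrt c.$$

For an integer $G\ge2$, let $\lambda_i$ be the maximum of $\lambda$ on $[(i-1)/G,i/G]$, $i=1,\dots,G$. Since $c_0=\int_0^1\lambda$, we can fix $G$ so that $G^{-1}\sum_i\lambda_i\le c_0+\varepsilon$. Note that $\lambda_1=1$ and $0<\lambda_i<1$ for $i\ge2$.

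Put $r=\lfloor N/\{G(c_0+2\varepsilon)\}\rfloor$ and $n=Gr$. Let $V_i$ be the span of the $\Omega_j$ with $(i-1)r\le j<ir$. Choose a uniformly random subspace $F_i\subseteq V_i$ of dimension $\lceil\lambda_ir\rceil$, and set $F=F_1\oplus\dots\oplus F_G$. Then $F_1=V_1$ contains the constants. For large $N$,

$$\dim F\le(c_0+\varepsilon)n+G\le N\qquad\text{and}\qquad N/n\le c_0+3\varepsilon.$$

For $i\ge2$, the orthogonal complement of $F_i$ in $V_i$ has dimension at most $(1-\lambda_i)r$ and at least a constant multiple of $N$. By the quoted lemma there is $\beta>0$, depending only on $\varepsilon$ and $G$, such that for large $N$ each fixed $f=\sum_jf_j\Omega_j$ satisfies

$$\operatorname{dist}(f,F)^2\le(1+\varepsilon)\sum_j\{1-\lambda_+(j/n)\}f_j^2\tag{S9}$$

with probability at least $1-Ge^{-\beta N}$.

Consider the sign functions with at most $\theta_0N$ jumps, all at multiples of $1/(DN)$. There are at most $2(eD/\theta_0)^{\theta_0N}$ of them. Choose $\theta_0\in(0,1)$ with $\theta_0\log(eD/\theta_0)<\beta$. For large $N$, some realization of $F$ then satisfies (S9) for all these functions. Fix it.

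Let $f$ be any sign function with at most $m\le\theta_0N$ jumps. Rounding its jumps to the grid gives a sign function $\tilde f$ with at most $m$ jumps and $\|f-\tilde f\|^2\le4m/(DN)$. By (S9) and Lemma S1,

$$\operatorname{dist}(f,F)\le\sqrt{(1+\varepsilon)m/n}+2\sqrt{m/(DN)}\le\sqrt{cm/N}.$$

Finally, choose a correlation basis for which $E_N$ contains both $F$ and $\operatorname{sign}(2u-1)$. This is possible because $\dim F\le N$ and $F$ contains the constants. If $C\in\mathcal C_{m,1}$, then $T_2(v)$ is $v$ or $1-v$. So (S6) applies with $x_2=0$ and $x_1\le cm/N$, and gives $d_N(C)^2\ge1-cm/N$. ∎
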